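# The price of anchoring: the exact width needed to minimize 0–1 loss in two-layer ReLU networks whose hyperplanes pass through data points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many extra neurons a two-layer ReLU network needs when its hidden hyperplanes must pass through data points, as they do in the search space of the Deep-ICE algorithm. Suppose there are $D$ features and every hidden hyperplane contains $j$ data points. We prove that exactly
$$\left\lceil \frac{D+1}{D+1-j}\right\rceil K$$
neurons are needed, in the worst case, to match the optimal 0–1 loss of $K$ unrestricted neurons. This holds for all $D\ge2$, $1\le j\le D$ and $K\ge C\log D$, where $C$ is an absolute constant. One data point per hyperplane already doubles the width, and the Deep-ICE choice $j=D$ multiplies it by $D+1$. Below this width, the excess loss can be linear in the number $N$ of data points. We also show that, for $D\ge3$, any set of candidate hyperplanes that is chosen without the labels and suffices at width $K$ must, in the worst case, have $\Omega(N^{D(K-8)})$ members.

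## 1 Introduction

Exact training algorithms are valued for their guarantee that no model in the hypothesis set makes fewer errors than the one returned. The guarantee rests on replacing a continuous parameter space by a finite search space that still contains an optimum. For linear classification this is well understood. It suffices to examine hyperplanes through $D$ data points, and to perturb them slightly to settle the labels of those points (He & Little, 2023). We call such hyperplanes *anchored*.

He, Miao & Little (2025) carry this principle over to networks. Their Deep-ICE algorithm enumerates the $K$-combinations of anchored hyperplanes with all orientations, and is proposed for both maxout and ReLU networks. The sign of a single maxout neuron depends only on the side of each hyperplane on which the input lies, so the principle applies there. The sign of a sum of ReLU neurons also depends on the distances to the hyperplanes, and anchoring changes those distances.

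Earlier exact algorithms for ReLU networks avoid this difficulty. Arora et al. (2018) and Froese, Hertrich & Niedermeier (2022) enumerate activation patterns and then optimize the hidden weights within each pattern. Anchored neurons do appear elsewhere. Convex reformulations of regularized training (Pilanci & Ergen, 2020) lead to dictionaries of neurons built from wedge products of training points (Pilanci, 2024). The sampled networks of Bolager et al. (2023) put each ReLU hyperplane through one training point. In these settings the width is allowed to grow. Carathéodory's theorem shows that $D+1$ anchored neurons can replace any one neuron on the data. We know of no lower bound for classification, where only signs have to be reproduced and the replacement may be a quite different function.

We therefore ask: *how much width does anchoring cost?* Our contributions are as follows.

- **The exact price of anchoring.** With $j$ data points on each hyperplane, the width must be multiplied by exactly $\lceil (D+1)/(D+1-j)\rceil$ (Theorems 1 and 2). If anchored hyperplanes may be perturbed by an arbitrarily small amount, the factor is exactly 2.
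- **A linear gap in the loss.** There are datasets that a width-$K$ network classifies perfectly, but on which every $K$-combination of anchored hyperplanes misclassifies at least $DN/(5(D+1))$ points, whatever the output weights. Thus the Deep-ICE search space does not in general contain an optimal ReLU network.
- **No small replacement.** At width $K$, no label-independent set of $N^{O(D)}$ candidate hyperplanes is exact once $K$ is large (Theorem 3). A single hidden neuron needs nearly as large an exponent as Deep-ICE spends on the whole network.

Two ingredients of the lower bounds have precedents. Froese & Hertrich (2023) use data to force the positions of hidden hyperplanes in their hardness proof for regression. Carlini et al. (2025) recover a neuron from two places where it bends the decision boundary. Our proof must also handle a competing network that is wider than the target, has unbounded weights, and may use the forcing points themselves as anchors.

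Section 2 presents the theory: Section 2.1 gives background on cones, Section 2.2 specifies the problem, and Sections 2.3–2.5 state the results. Section 3 applies them to existing search spaces, and Section 4 concludes. All proofs are in Appendix A.

## 2 Theory

### 2.1 Theory of cones

A polyhedral cone is the solution set of finitely many homogeneous linear inequalities. It is *pointed* if it contains no line. We need the following extension of Carathéodory's theorem. Results of this form are due to Lawrence & Soltan, and we include a proof for completeness.

**Lemma 1.** Decomposition into faces. *Let $\mathcal C$ be a pointed polyhedral cone of dimension $n$, and let $a\ge1$ be an integer. Every $w\in\mathcal C$ is a sum of at most $\lceil n/a\rceil$ vectors, each lying in a face of $\mathcal C$ of dimension at most $a$.*

See Appendix A.1 for the proof.

### 2.2 Problem specification

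A dataset consists of $N\ge D+1$ points $x_n\in\mathbb R^D$ with labels $t_n\in\{1,-1\}$. The points are in general position: any $D+1$ of them are affinely independent. Write $\bar x=(x,1)$ and $\sigma(y)=\max(0,y)$. We identify a vector $w\in\mathbb R^{D+1}$ with the affine function $x\mapsto w\cdot\bar x$. For a set of points $Y$, let $Y^\perp$ be the space of affine functions that vanish on $Y$.

A network of width $K$ is a function
$$f(x)=\sum_{k=1}^K\alpha_k\,\sigma(w_k\cdot\bar x).$$
It predicts $1$ if $f(x)>0$ and $-1$ otherwise, and $E_{0\text{-}1}(f)$ is its number of misclassifications. In the lower bounds, the competing network may also have an affine *skip term*:
$$g(x)=g_0\cdot\bar x+\sum_{i=1}^M\beta_i\,\sigma(r_i\cdot\bar x),\qquad \|r_i\|=1. \tag{1}$$

A network is **$j$-anchored** if every $r_i$ vanishes on at least $j$ data points. It is **$\varepsilon$-close to anchored** if every $r_i$ is within distance $\varepsilon$ of a unit vector that vanishes on $D$ data points. The output weights are arbitrary real numbers in both cases.

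Let $A_j(D,K)$ be the least $M$ such that, on every dataset, some $j$-anchored network of width at most $M$ has 0–1 loss no larger than that of the best width-$K$ network. Let $A_*(D,K)$ be the least $M$ for which this holds, for every $\varepsilon>0$, with networks $\varepsilon$-close to anchored. Put
$$m_j=\left\lceil\frac{D+1}{D+1-j}\right\rceil,\qquad 1\le j\le D.$$

### 2.3 Anchoring a network

**Theorem 1.** Upper bound. *On any dataset, the values of a width-$K$ network are reproduced exactly by a $j$-anchored network of width at most $m_jK$. For every $\varepsilon>0$, they are also reproduced by a network of width at most $2K$ that is $\varepsilon$-close to anchored.*

See Appendix A.1 for the proof. Since the values are preserved, the theorem applies to any loss function.

### 2.4 The matching lower bound

**Theorem 2.** Lower bound. *There is an absolute constant $C$ with the following property. Let $D\ge2$ and $K\ge C\log D$. For arbitrarily large $N$, there is a dataset of $N$ points that a width-$K$ network classifies without error, and on which, for every $1\le j\le D$, every $j$-anchored network (1) satisfies*
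$$E_{0\text{-}1}(g)\ \ge\ \frac N5\left(1-\frac{M}{m_jK}\right). \tag{2}$$
*There is also an $\varepsilon>0$, depending on the dataset, such that every network (1) that is $\varepsilon$-close to anchored satisfies (2) with $2$ in place of $m_j$. For $D=2$ it suffices that $K\ge30$.*

See Appendices A.2–A.6 for the proof. Together the two theorems answer our question.

**Corollary 1.** The price of anchoring. *For $D\ge2$ and $K\ge C\log D$,*
$$A_j(D,K)=\left\lceil\frac{D+1}{D+1-j}\right\rceil K\qquad\text{and}\qquad A_*(D,K)=2K.$$

Informally, close pairs of oppositely labelled points pin down the decision boundary on both sides of each hidden hyperplane. A competitor must then reproduce the bend of the boundary using neurons that lie close to that hyperplane. The obstacle is that the pinning points also supply new anchors.

We overcome this by adding points in stages, each farther from the hidden hyperplanes and more precise than the last. At most stages, the neurons responsible for a bend can only be anchored at points of earlier stages. Before each stage we move the target slightly, out of all proper subspaces that such neurons can span.

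### 2.5 Other sets of candidate hyperplanes

One might hope to keep the width at $K$ by using different candidates. Call a set $\mathcal R$ of hyperplanes **$K$-complete** for a point set $X$ if every labelling of $X$ produced by a width-$K$ network is also produced by a network (1) of width at most $K$ whose hyperplanes all belong to $\mathcal R$. The set $\mathcal R$ may depend on $X$ in any way. An exact algorithm that chooses its candidates without the labels, and then searches their $K$-combinations, needs a $K$-complete set.

**Theorem 3.** Size of complete candidate sets. *Fix $D\ge3$ and $K\ge27$. For arbitrarily large $N$, there are $N$ points in general position for which every $K$-complete set has $\Omega\big(N^{D(K-8)}\big)$ members.*

See Appendix A.7 for the proof. The implied constant depends on $D$ and $K$.

For comparison, a $K$-complete set of size $O(N^{(D+1)K})$ always exists. Once each $|\alpha_k|$ is absorbed into $w_k$, a labelling is determined by the signs of the $\alpha_k$ and of $O(N)$ linear forms in $(D+1)K$ variables. We can take one network for each labelling.

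## 3 Analysis of existing search spaces

The following table lists the consequences of Theorems 1 and 2. Its last column refers to the dataset of Theorem 2, on which the optimal loss is zero.

| Hidden hyperplanes | Width needed | Loss at width $K$ |
|---|---|---|
| Through $D$ data points | $(D+1)K$ | at least $\frac{D}{5(D+1)}N$ |
| Through $D$ data points, then perturbed infinitesimally | $2K$ | at least $N/10$ |
| Through $j$ data points, $1\le j\le (D+1)/2$ | $2K$ | at least $N/10$ |

**Deep-ICE.** Every ReLU network in the Deep-ICE search space belongs to the first row. Counting the anchors as correctly classified changes the loss by at most $DK$, so it does not close the gap. Neither does training the output layer exactly.

These conclusions do not affect the single maxout neuron studied in the experiments of He, Miao & Little (2025). There, one hyperplane for each of the $O(N^D)$ linear dichotomies suffices for every $K$. Theorem 3 shows that ReLU networks have no comparable candidate set.

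**Sampled networks.** The ReLU networks of Bolager et al. (2023) are 1-anchored. By the third row, they need width at least $2K$ in the worst case, however their data points are selected.

## 4 Discussion and conclusion

We have determined the exact cost of making the hidden hyperplanes of a ReLU network pass through data points. A neuron through $j$ points keeps $D+1-j$ degrees of freedom, including its output weight. In the worst case, each original neuron must be replaced by enough anchored ones to restore all $D+1$, even though only signs have to be reproduced.

Three questions remain open. First, Corollary 1 does not cover widths below $C\log D$. Second, our datasets contain points at widely separated scales, so the lower bounds do not describe samples from a fixed smooth density. Third, Theorem 3 concerns width exactly $K$. We do not know whether some other set of $N^{O(D)}$ candidates achieves a width factor strictly between $1$ and $D+1$ for all $K$.

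## References

R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.

E. L. Bolager, I. Burak, C. Datar, Q. Sun and F. Dietrich. Sampling weights of deep neural networks. *NeurIPS*, 2023.

N. Carlini, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez and A. Shamir. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. *EUROCRYPT*, 2025.

V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.

V. Froese, C. Hertrich and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *Journal of Artificial Intelligence Research*, 74:1775–1790, 2022.

X. He and M. A. Little. An efficient, provably exact algorithm for the 0-1 loss linear classification problem. arXiv:2306.12344, 2023.

X. He, Y. Miao and M. A. Little. Deep-ICE: the first globally optimal algorithm for minimizing 0–1 loss in two-layer ReLU and maxout networks. arXiv:2505.05740, 2025.

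J. Lawrence and V. Soltan. Carathéodory-type results for faces of convex sets.

M. Pilanci. From complexity to clarity: analytical expressions of deep neural network weights via Clifford's geometric algebra and convexity. arXiv:2309.16512, 2024.

M. Pilanci and T. Ergen. Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks. *ICML*, 2020.

## A Proofs

### A.1 Proof of the upper bound

*Proof of Lemma 1.* Let $F(y)$ be the smallest face of $\mathcal C$ containing $y$. If $\dim F(w)\le a$, there is nothing to prove.

Otherwise consider $Q=\mathcal C\cap(w-\mathcal C)$. Since $\mathcal C$ is pointed, $Q$ is a polytope with $0$ and $w$ among its vertices. The smallest face of $Q$ containing $y$ has direction space $\operatorname{span}F(y)\cap\operatorname{span}F(w-y)$. Hence, for $y$ on an edge of $Q$,
$$\dim F(y)+\dim F(w-y)\le n+1.$$

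Walk along edges of $Q$ from $0$ to $w$. Let $y_0y_1$ be the first edge with $\dim F(y_1)>a$, and let $y$ be its midpoint. Then $\dim F(y_0)\le a$. Moreover, $F(y)\supseteq F(y_1)$ and $F(w-y)\supseteq F(w-y_0)$, so
$$\dim F(w-y_0)\le n+1-(a+1)=n-a.$$
Apply induction to $w-y_0$ in the cone $F(w-y_0)$. ∎

*Proof of Theorem 1.* It suffices to replace one neuron $w\ne0$. Choose signs $s_n$ with $s_n\,w\cdot\bar x_n\ge0$, and let
$$\mathcal C=\{r: s_n\,r\cdot\bar x_n\ge0\text{ for all }n\}.$$
This cone contains $w$, and it is pointed because the $\bar x_n$ span $\mathbb R^{D+1}$. On $\mathcal C$, each map $r\mapsto\sigma(r\cdot\bar x_n)$ is linear.

The span of a face is cut out by the constraints that are tight on it. So every vector in a face of dimension at most $D+1-j$ vanishes on at least $j$ data points. Lemma 1 writes $w$ as a sum of at most $m_j$ such vectors $r_i$. Then $\sigma(w\cdot\bar x_n)=\sum_i\sigma(r_i\cdot\bar x_n)$ for all $n$.

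For the second statement, let $r$ be a unit vector on an extreme ray of $\mathcal C$. It vanishes on $D$ data points. For $\delta>0$, linearity gives
$$\sigma(w\cdot\bar x_n)=\delta^{-1}\big[\sigma((r+\delta w)\cdot\bar x_n)-\sigma(r\cdot\bar x_n)\big].$$
Take $\delta$ small and normalize. ∎

### A.2 Networks whose decision boundary bends often

A **$(\rho,c)$-frame** consists of a network $f^0=\sum_k\alpha_k\sigma(w_k^0\cdot\bar x)$, a finite set $V$ of *base points*, and an integer $q\ge1$. We require that $\alpha_k\neq0$, that $\|w_k^0\|=1$, that the hidden hyperplanes $H_1,\dots,H_K$ are distinct, and that the following conditions hold.

**(F1)** Each $v\in V$ lies on exactly one $H_k$. Moreover, $f^0(v)=0$, and $f^0$ is not constant on $H_k$ near $v$.

Near such a point, $f^0$ has two affine pieces: $\ell_v^+$ where neuron $k$ is active, and $\ell_v^-$ where it is not. They satisfy $\ell_v^+-\ell_v^-=\alpha_kw_k^0$ and span a two-dimensional space $\Pi_v$. Their common zero set is a $(D-2)$-flat in $H_k$, called the *ridge* of $v$.

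**(F2)** The base points on each $H_k$ form $\rho$ groups of $q$ points. Points in different groups have different ridges, and hence different spaces $\Pi_v$.

**(F3)** Every hyperplane other than $H_1,\dots,H_K$ contains at most $cq$ base points.

**Lemma 2.** Existence of frames.

*(a) For $D=2$ and $K\ge30$, there is a $(7,2)$-frame.*

*(b) Let $3\le d\le D$ and $K=K_1+\dots+K_d$, with all $K_i\ge2$. There is a $(\rho,K+1)$-frame for every $\rho\le\min_i\prod_{i'\ne i}(K_{i'}-1)$.*

*Proof.* (a) Write $K=K_1+K_2+K_3$ with $K_i\ge10$, and take indices $i$ modulo 3. Choose knots $\tau_{i,1}<\dots<\tau_{i,K_i}$ in $[-1,1]$. Let $\xi_i$ be the piecewise linear function that vanishes outside $(\tau_{i,1},\tau_{i,K_i})$ and equals $(-1)^p$ at each interior knot $\tau_{i,p}$. Then $\xi_i(y)=\sum_p\alpha_{i,p}\sigma(y-\tau_{i,p})$, with all coefficients nonzero.

Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of a triangle, and put $b_i=1+2\lambda_{i+1}$. For small $\epsilon>0$, define
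$$f^0=\sum_{i,p}\alpha_{i,p}\,\sigma(\lambda_i-\epsilon\tau_{i,p}b_i).$$
Near the triangle, this equals $\epsilon\sum_i b_i\,\xi_i\big(\lambda_i/(\epsilon b_i)\big)$.

The lines of bundles $i$ and $i+1$ cross within $O(\epsilon)$ of the corner $\lambda_i=\lambda_{i+1}=0$. There $b_i=1+O(\epsilon)$, $b_{i+1}=3+O(\epsilon)$, and the third summand vanishes. Follow any line of bundle $i$. The sign of $f^0$ alternates at its crossings with the $K_{i+1}-2$ interior lines of bundle $i+1$, and no other line is crossed in between. This gives at least seven points satisfying (F1). Keep seven on each line, with $q=1$. Then (F2) holds.

To obtain (F3), perturb the output weights, so that the base points move continuously along their lines. Suppose three base points are collinear but not on a common hidden line. By (F1), they lie on three different hidden lines. The neuron of the middle point outputs zero at that point and at one end point, and a positive value at the other end point. Changing its output weight therefore fixes two of the points and moves the third off their common line.

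Thus each such collinearity holds on a closed set of weights with empty interior. A small perturbation avoids all of them.

(b) Choose $\tau_{i,1}<\dots<\tau_{i,K_i+1}$. Let $\zeta_i$ vanish on $(-\infty,\tau_{i,1}]$, equal $(-1)^p$ at $\tau_{i,p}$ for $p\ge2$, and be linear between these points and throughout $[\tau_{i,K_i},\infty)$. It is a combination of $K_i$ ReLU functions with nonzero weights.

Call the $K_i-1$ intervals $(\tau_{i,p},\tau_{i,p+1})$ with $p\ge2$ the *full pieces* of $\zeta_i$. On each of them, $\zeta_i$ ranges over $(-1,1)$. Choose their lengths so that the absolute slopes, over all $i$ and $p$, are distinct primes. Put
$$f^0(x)=\sum_{i=1}^d\zeta_i(x_i).$$

Fix a hidden hyperplane $x_i=\tau_{i,p}$. A *box* in it is obtained by restricting each of the other $d-1$ coordinates $x_{i'}$, $i'\le d$, to a full piece. On a box, $f^0$ is affine and takes both signs, because $|\zeta_i(\tau_{i,p})|\le1<d-1$. Its zeros there form a relatively open part of a $(D-2)$-flat and satisfy (F1). By the choice of primes, different boxes have nonproportional gradients, and hence different ridges.

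Select any $\rho$ boxes on each hidden hyperplane. In each box, choose $q=DK\rho$ zeros such that any $D-1$ of them span the ridge. A hyperplane other than $H_k$ contains at most one ridge of $H_k$. It contains at most $D-2$ points of any group whose ridge it does not contain. So a hyperplane that is not hidden contains at most $Kq+(D-2)K\rho\le(K+1)q$ base points. ∎

For $D\ge2$ and $K\ge C\log D$, Lemma 2 provides a frame with
$$c\ge2,\qquad \rho-1\ge c(D+1). \tag{3}$$
For $D=2$, use part (a). For $D\ge3$, use part (b) with $d=\min(D,\lfloor K/3\rfloor)$ and all $K_i\ge b=\lfloor K/d\rfloor\ge3$. We may take $\rho=(b-1)^{d-1}$, and we need $\rho>(K+1)(D+1)$.

- If $d=\lfloor K/3\rfloor$, then $\rho\ge2^{K/3-2}$, which suffices when $C$ is large.
- If $d=D$, then $K+1\le(b+1)D\le2(b-1)D$, so it suffices that $(b-1)^{D-2}>2D(D+1)$. This holds for all $D\ge10$. For $3\le D\le9$, it holds once $K$ exceeds an absolute constant.

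### A.3 Separation of scales

Fix a frame and an integer $T$. For a base point $v\in H_k$, choose directions $e_v^\pm\in\mathbb R^D$ such that moving by $e_v^\pm$ leaves $\ell_v^\pm$ unchanged and changes $w_k^0$ by $\pm1$. Such directions exist by (F1).

Choose $A\ge1$ so that the following bounds hold:

- $\|e_v^\pm\|+1\le A$ for all $v\in V$.
- $\|\bar x\|\le A$ within distance 1 of $V$.
- For every nonempty $V'\subseteq V$ and every $r$,
$$\operatorname{dist}(r,V'^\perp)\le A\max_{v\in V'}|r\cdot\bar v|. \tag{4}$$

The last bound is possible because $V$ has finitely many subsets, and for each of them both sides are norms on the quotient by $V'^\perp$.

Put $\Lambda=8A^2$ and $\eta_s=\eta_T(2\Lambda^2)^{s-T}$ for $1\le s\le T$. The two **balls of scale $s$** at $v$ are the open balls $B_{v,s}^\pm$ with centres $v+\eta_se_v^\pm$ and radius $\eta_s/4$. They lie within distance $A\eta_s$ of $v$.

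Take $\eta_T\le1/A$ so small that, on the balls at $v$, every neuron not vanishing at $v$ keeps its sign and has absolute preactivation at least $\eta_T$. Then $f^0=\ell_v^\pm$ on $B^\pm_{v,s}$, and $f^0$ vanishes at the centre of this ball. Also,
$$|w_k^0\cdot\bar x|\ge\eta_s/2\quad\text{for every $k$ and every $x$ in a ball of scale $s$}. \tag{5}$$

**Lemma 3.** Neurons that follow a hidden hyperplane. *Let $g$ be any network (1). All but at most $M|V|$ scales $s$ are* good *in the following sense. After reversing some $r_i$ and adjusting $g_0$, without changing $g$, the neurons split into sets $J_1,\dots,J_K$ and a set of $e$ strays such that, with $u_k=\sum_{i\in J_k}\beta_ir_i$:*

*(a) If $i\in J_k$ and $x$ lies in a ball of scale at least $s$, then $r_i\cdot\bar x$ has the sign of $w_k^0\cdot\bar x$, and $|r_i\cdot\bar x|>\eta_s/4$.*

*(b) All but at most $cqe$ base points are* clean. *For a clean point $v\in H_k$, the function $g$ is affine on each of $B_{v,s}^\pm$, and the two affine functions satisfy $g_v^+-g_v^-=u_k$.*

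*Proof.* The intervals $[\eta_s/\Lambda,\Lambda\eta_s]$ are pairwise disjoint. So all but at most $M|V|$ of them contain none of the numbers $|r_i\cdot\bar v|$. Fix such a scale $s$, and put
$$V(i)=\{v\in V:|r_i\cdot\bar v|<\eta_s/\Lambda\}.$$

If $V(i)$ is empty, declare $i$ a stray. Otherwise, let $r_i'$ be the orthogonal projection of $r_i$ onto $V(i)^\perp$. By (4),
$$\|r_i-r_i'\|\le\eta_s/(8A)\le1/8.$$
Thus $r_i'$ defines a hyperplane containing $V(i)$. If this hyperplane is $H_k$, put $i$ in $J_k$. Otherwise declare $i$ a stray, and note that $|V(i)|\le cq$ by (F3).

The identity $\sigma(y)=\sigma(-y)+y$ lets us reverse neurons by changing the skip term. We may therefore assume that $r_i'=\lambda w_k^0$ with $\lambda\ge7/8$ for each $i\in J_k$. On a ball of scale at least $s$, (5) gives $|r_i'\cdot\bar x|\ge7\eta_s/16$, whereas $|(r_i-r_i')\cdot\bar x|\le\eta_s/8$. This proves (a).

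Call $v$ clean if it belongs to $V(i)$ for no stray $i$. At most $cqe$ base points are not clean. Let $v\in H_k$ be clean, and let $i\notin J_k$. Then $v\notin V(i)$: either $i$ is a stray, or $V(i)$ lies in another hidden hyperplane. Hence $|r_i\cdot\bar v|>\Lambda\eta_s>A\eta_s$, so $r_i$ has one and the same sign on both balls $B_{v,s}^\pm$.

By (a), the neurons of $J_k$ are active on $B_{v,s}^+$ and inactive on $B_{v,s}^-$. This proves (b). ∎

### A.4 Pinning the affine pieces

**Lemma 4.** Pinning one piece. *Let $y_1,\dots,y_D$ be affinely independent zeros of a nonconstant affine function $\ell$. For every $\delta>0$, there is a $\tau>0$ with the following property. Suppose that, for each $a$, an affine function $h$ gives opposite predictions to two points within distance $\tau$ of $y_a$. Then $h\ne0$, and $h$ makes an angle of at most $\delta$ with the line $\mathbb R\ell$.*

*Proof.* The function $h$ is nonzero and has a zero within distance $\tau$ of each $y_a$. Normalize $h$ and let $\tau\to0$. Every limit is a unit vector in $\{y_1,\dots,y_D\}^\perp=\mathbb R\ell$. The claim follows by compactness. ∎

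**Lemma 5.** Pinning a bend. *Let $p\ge2$. Suppose that $\ell_a^+-\ell_a^-=w$ for $1\le a\le p$, and that the spaces $\operatorname{span}(\ell_a^+,\ell_a^-)$ are two-dimensional and distinct. For every $\gamma>0$, there is a $\delta>0$ with the following property. Suppose that nonzero vectors $g_a^\pm$ make angles of at most $\delta$ with $\mathbb R\ell_a^\pm$, and that $u=g_a^+-g_a^-$ does not depend on $a$. Then, for some $\mu\ne0$,*
$$\|g_a^\pm/\mu-\ell_a^\pm\|\le\gamma\quad\text{for all $a$ and both signs}.$$
*In particular, by decreasing $\delta$ we can ensure that $u\neq0$ and that its angle with $\mathbb Rw$ is as small as desired.*

*Proof.* Suppose there is a sequence of counterexamples with $\delta\to0$. Scale each one so that the largest $\|g_a^\pm\|$ equals 1. Along a subsequence, $g_a^\pm\to\lambda_a^\pm\ell_a^\pm$.

The limiting difference lies in each of the two-dimensional spaces, and their intersection is $\mathbb Rw$. It therefore equals $\mu w=\mu\ell_a^+-\mu\ell_a^-$ for some $\mu$. Linear independence gives $\lambda_a^\pm=\mu$ for all $a$, and the normalization gives $\mu\ne0$. The conclusion then holds far enough along the subsequence, a contradiction. ∎

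### A.5 Construction of the dataset

Keep the output weights of the frame fixed, and let the hidden weights $W=(w_1,\dots,w_K)$ vary. Choose an open neighbourhood $U_0$ of $(w_1^0,\dots,w_K^0)$ throughout which the following hold:

- On every ball, each neuron has the same sign as in the frame.
- The affine piece $\ell_v^\pm(W)$ computed on $B_{v,s}^\pm$ is nonconstant and has a zero in that ball.
- The spaces $\Pi_v(W)$ are two-dimensional, and are distinct for different groups on the same hidden hyperplane.

These are open conditions that hold for the frame. We always have $\ell_v^+(W)-\ell_v^-(W)=\alpha_kw_k$ for $v\in H_k$.

---

**Algorithm 1: Construction in stages**

**Input:** a frame, the number of scales $T$, and an integer $P\ge D$.

For $s=1,\dots,T$:

1. Call a proper subspace of $\mathbb R^{D+1}$ *forbidden at stage $s$* if it is a sum of spaces $Y^\perp$, where each $Y$ consists of between 1 and $D$ points from earlier stages. There are finitely many forbidden subspaces.
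2. Choose $W^{(s)}\in U_{s-1}$ so that no $w_k^{(s)}$ lies in a forbidden subspace. Choose $\gamma_s>0$ so that each $w_k^{(s)}$ makes an angle greater than $2\gamma_s$ with every forbidden subspace.
3. Apply Lemma 5 to the pieces of $W^{(s)}$ at every two base points from different groups on the same $H_k$. Choose $\delta_s$ so that it always gives $u\ne0$, with an angle of at most $\gamma_s$ between $u$ and $\mathbb Rw_k^{(s)}$.
4. In each ball $B_{v,s}^\pm$, choose $P$ zeros of $\ell_v^\pm(W^{(s)})$, any $D$ of which are affinely independent. Choose $\tau_s$ so that Lemma 4 applies, with $\delta_s$, to every $D$ of them.
5. Within distance $\tau_s$ of each chosen zero, and inside its ball, add a *pair* of data points. At one the piece is positive and the label is $1$. At the other it is negative and the label is $-1$. Keep all data points in general position.
6. Let $U_s$ consist of the $W\in U_{s-1}$ whose networks have strictly the correct sign at all new points. This set is open and contains $W^{(s)}$.

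**Output:** the dataset, of size $N=4PTK\rho q$, and the set $U_T$.

---

Every $W\in U_T$ classifies the whole dataset correctly.

Now fix a network (1) and a good scale $s$. Call $k$ **matched** if $u_k\ne0$ and $u_k$ makes an angle greater than $\gamma_s$ with every subspace forbidden at stage $s$.

**Lemma 6.** Errors at a good scale. *If $h$ indices are unmatched, then $g$ misclassifies at least*
$$\big(h(\rho-1)-ce\big)\,q\,(P-D+1)$$
*points of stage $s$.*

*Proof.* Say that a clean base point *passes* if, in each of its two balls of scale $s$, at least $D$ pairs have both points classified correctly. A clean point that does not pass accounts for at least $P-D+1$ errors.

If $v$ passes, Lemma 4 shows that $g_v^\pm$ is nonzero and within angle $\delta_s$ of $\mathbb R\ell_v^\pm(W^{(s)})$. Suppose that points from two different groups on $H_k$ pass. By Lemma 3(b) and step 3, $u_k$ is nonzero and within angle $\gamma_s$ of $\mathbb Rw_k^{(s)}$. By step 2, $k$ is matched.

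For each unmatched $k$, therefore, at least $(\rho-1)q$ base points on $H_k$ are either not clean or do not pass. At most $cqe$ base points in total are not clean. ∎

### A.6 Proof of the lower bound

*Proof of Theorem 2.* Take a frame satisfying (3), so that $\rho\ge7$. Run Algorithm 1 with $T=100(D+1)K|V|$ and any $P\ge100D$.

Let $g$ be $j$-anchored, and put $m=m_j\le D+1$. We may assume $M<mK$, since otherwise (2) is trivial. At least $0.99T$ scales are then good. Fix one of them, $s$.

We claim that $k$ is unmatched whenever $|J_k|<m$. If $J_k$ is empty, then $u_k=0$. Otherwise, by Lemma 3(a), a neuron $i\in J_k$ vanishes at no point of stage $s$ or later. So $r_i\in Y_i^\perp$ for some set $Y_i$ of $j$ points from earlier stages. By general position,
$$\dim\sum_{i\in J_k}Y_i^\perp\le(m-1)(D+1-j)<D+1.$$
This sum is a forbidden subspace containing $u_k$, which proves the claim.

If $h$ indices are unmatched, the claim gives $M\ge m(K-h)+e$. Using (3),
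$$h(\rho-1)-ce\ \ge\ (\rho-1)\Big(K-\frac Mm\Big)+e\Big(\frac{\rho-1}m-c\Big)\ \ge\ (\rho-1)\Big(K-\frac Mm\Big).$$
Sum Lemma 6 over the good scales and divide by $N=4PTK\rho q$:
$$\frac{E_{0\text{-}1}(g)}N\ \ge\ \frac14\cdot0.99^2\cdot\frac67\Big(1-\frac M{mK}\Big)\ \ge\ \frac15\Big(1-\frac M{mK}\Big).$$

For the second statement, choose $\varepsilon<\eta_1/(4A)$ so small that unit vectors within distance $\varepsilon$ make an angle less than $\min_s\gamma_s$. Let $g$ be $\varepsilon$-close to anchored, and suppose that $J_k=\{i\}$.

By Lemma 3(a), the anchored unit vector near $r_i$ also vanishes at no point of stage $s$ or later. It therefore spans a forbidden line. Since $u_k$ is a multiple of $r_i$, the index $k$ is unmatched. The claim above thus holds with $m=2$, and the same calculation applies. ∎

### A.7 Proof of the bound on candidate sets

*Proof of Theorem 3.* We build many target networks on one point set. Each of them forces a different direction for one particular neuron.

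**The frame.** Use Lemma 2(b) with
$$d=3,\qquad K_1=\lceil (K-4)/2\rceil,\qquad K_2=\lfloor (K-4)/2\rfloor,\qquad K_3=4.$$
Since $K\ge27$, every hidden hyperplane has at least $3(K_2-1)\ge K+3$ boxes. Take $\rho=K+3$ and $c=K+1$.

Call the full pieces of $\zeta_1$ rows $1,\dots,L$, where $L=K_1-1$. Call those of $\zeta_2$ columns; there are at least $L-1$ of them. Let $H_*$ be the hyperplane of the first knot of $\zeta_3$. Its boxes are the pairs (row, column). With $(\pi_1,\dots,\pi_L)=(2,3,\dots,L,1)$, consider the boxes
$$(\pi_1,1),\ (\pi_2,1),\ (\pi_2,2),\ (\pi_3,2),\ \dots,\ (\pi_L,L-1).$$
Their number $p=2(L-1)$ satisfies $K-8\le p\le\rho$. Include them among the groups on $H_*$, and choose base points $v_1,\dots,v_p$ from them in this order.

At a base point in box $(a,b)$ we have $\ell^-(W)=R_a+S_b$. Here $R_a$ is the sum of $\alpha_kw_k$ over the neurons of $\zeta_1$ that are active in row $a$, and $S_b$ is defined likewise for $\zeta_2$. Let $k_0$ be the neuron separating rows 1 and 2. Telescoping gives
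$$\sum_{a=1}^p(-1)^{a+1}\ell^-_{v_a}(W)=R_2-R_1=\alpha_{k_0}w_{k_0}. \tag{6}$$

The vectors $R_a$ and $S_b$ are partial sums, so they can be varied independently. The chosen boxes form a path in the bipartite graph of rows and columns. Hence the $p$ pieces $\ell^-_{v_a}$ can also be varied independently, by a linear change of $W$ that leaves the neurons of $\zeta_3$ fixed. Each $\ell^+_{v_a}$ then changes by the same vector as $\ell^-_{v_a}$.

In the frame, $w_{k_0}$ and all the $\ell_{v_a}^\pm$ have nonzero $x_1$-coefficients. Shrink $U_0$ so that this remains true throughout $U_0$.

**One neuron for each hyperplane.** Run Algorithm 1 with $P=D$ and $T=K|V|+1$, and call the resulting dataset $X_0$. Suppose that a network (1) with $M\le K$ classifies $X_0$ correctly. It has a good scale.

If $h$ of the sets $J_k$ are empty at that scale, then $e\le h$. Lemma 6 gives $h(\rho-1)\le ce\le ch$. Since $\rho-1>c$, it follows that $h=0$. Every $J_k$ is therefore a singleton, and there are no strays.

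By Lemma 3(a), on each ball of scale $T$ the function $g$ equals $g_0$ plus the sum of the $u_k$ over the neurons that are active in the frame. Write $g_a^\pm$ for its pieces on $B_{v_a,T}^\pm$. Then $g_a^+-g_a^-$ does not depend on $a$, and the telescoping in (6) gives
$$\sum_{a=1}^p(-1)^{a+1}g_a^-=u_{k_0}. \tag{7}$$
The vector $u_{k_0}$ is a multiple of a single hidden weight vector of $g$.

**The targets.** Let $G\ge2$ be an integer. For $1\le a\le p$, choose
$$z_a\in\epsilon G^{-a}\{1,\dots,G\}^D,$$
and regard $z_a$ as an affine function whose $x_1$-coefficient is zero. Let $W(z)$ be obtained from $W^{(T)}$ by adding $z_a$ to each $\ell_{v_a}^\pm$, as above. For a sufficiently small $\epsilon>0$ independent of $G$, every $W(z)$ lies in $U_T$.

The $G^{Dp}$ sums $\sum_a(-1)^{a+1}z_a$ are distinct, by uniqueness of base-$G$ expansions. By (6), the vectors $w_{k_0}(z)$ are distinct. They share the same nonzero $x_1$-coefficient, so they span $G^{Dp}$ distinct lines.

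**The additional points.** For each of the $2p$ balls $B_{v_a,T}^\pm$, choose $D$ affinely independent points $y\in\mathbb Q^{D-1}$ such that each line $\mathbb R\times\{y\}$ meets the zero set of $\ell_{v_a}^\pm(W^{(T)})$ inside the ball. After decreasing $\epsilon$, again independently of $G$, the same holds for every $W(z)$.

The position of the zero on such a line depends on $z$ only through $z_a\cdot(y,1)$. Since $y$ is a fixed rational point, this quantity takes $\Theta(G)$ values. So there are $\Theta(G)$ possible zeros in total.

For each possible zero, add two points, displaced from it by a small amount $\pm\tau$ in the $x_1$-direction. Then perturb these points by much less than $\tau$ to obtain general position. Every target whose boundary passes through that zero gives the two points opposite labels. Together with the points of $X_0$, this defines a set $X$ of $N=\Theta(G)$ points.

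**Counting candidates.** Let $\mathcal R$ be $K$-complete for $X$, and label $X$ by a target $W(z)$. Some network (1), of width at most $K$ and with hyperplanes in $\mathcal R$, reproduces these labels. In particular, it classifies $X_0$ correctly, so (7) holds.

In each of the $2p$ balls, this network separates $D$ pairs located at affinely independent zeros of $\ell_{v_a}^\pm(W(z))$. Fix $\gamma>0$. There are finitely many targets, so Lemmas 4 and 5 allow us to choose one $\tau$ such that, for every target, some $\mu\ne0$ satisfies
$$\|g_a^-/\mu-\ell^-_{v_a}(W(z))\|\le\gamma\qquad(1\le a\le p).$$
Equations (6) and (7) now give
$$\|u_{k_0}/\mu-\alpha_{k_0}w_{k_0}(z)\|\le p\gamma.$$

Choose $\gamma$ so small that no line through the origin passes within distance $p\gamma$ of two different vectors $\alpha_{k_0}w_{k_0}(z)$. Different targets then require different members of $\mathcal R$. Hence
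$$|\mathcal R|\ge G^{Dp}=\Omega\big(N^{D(K-8)}\big).\qquad∎$$
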